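\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{maintheorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{ex}[theorem]{Example}
\newtheorem*{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\aS}{\alpha^{\Delta}_{\mathbb{S}}}
\newcommand{\aB}{\alpha^{\Delta}_{\mathbb{B}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Limits of the Polytope Bias Estimation:\\ ReLU Layers and Polytopes with Acute Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The polytope bias estimation of Haider, Ehler, and Balazs certifies the injectivity of a ReLU layer from the convex hull of its $m$ weight vectors in $\RR^n$. We study what it can achieve under the most favorable choice of weights. If the redundancy $m/n$ is bounded by any constant, then at least $(1-o(1))n$ of the estimated biases on the sphere are non-positive, and this count is asymptotically sharp. In high dimensions the method therefore certifies no generic bias-free layer of bounded redundancy. On the other hand, we construct $n(n+3)/2$ weight vectors for which all estimated biases are positive, although centrally symmetric weights with this property need superpolynomially many vectors. For $15\sqrt{n\ln n}\le\ln m\le n$, the best certified constant bias has order $(\ln m)/n$, the square of the true optimum. Geometrically, the first two results show that the least number of facets of a simple $n$-polytope with only obtuse dihedral angles is superlinear and at most quadratic in $n$.
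\end{abstract}

\section{Introduction}
A ReLU layer with weight vectors $\Phi=(\phi_i)_{i\in I}\subset\RR^n$, $|I|=m$, and bias $\alpha\in\RR^m$ is the map
\[
C_\alpha(x)=\big(\max\{0,\ip{x}{\phi_i}-\alpha_i\}\big)_{i\in I}.
\]
Haider, Ehler, and Balazs \cite{HEB24} describe its injectivity through frames, that is, spanning sets of $\RR^n$. They call $\Phi$ \emph{$\alpha$-rectifying} on $K\subseteq\RR^n$ if, for each $x\in K$, the vectors with $\ip{x}{\phi_i}\ge\alpha_i$ form a frame. On the closed unit ball $\BB$ this is equivalent to the injectivity of $C_\alpha$. On the unit sphere $\Sp$ it gives injectivity for all strictly smaller biases. Inequalities between vectors are meant entry-wise.

Their deterministic tool for verifying this property is the \emph{polytope bias estimation} (PBE). Let $\Phi\subset\Sp$ be \emph{omnidirectional}, meaning that its convex hull $P_\Phi$, the \emph{inscribing polytope}, has the origin in its interior. For bounded $K$ put
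\begin{equation}\label{eq:pbe}
(\alpha_K^\Delta)_i=\inf\big\{\ip{x}{\phi_i}: x\in\operatorname{cone}(F)\cap K,\ F\text{ a facet of }P_\Phi\text{ containing }\phi_i\big\}.
\end{equation}
Then $\Phi$ is $\alpha_K^\Delta$-rectifying on $K$ \cite[Section 3.2]{HEB24}. We say that the PBE \emph{certifies} a bias $\alpha$ on $K$ if $\alpha\le\alpha_K^\Delta$.

The authors of \cite{HEB24} expect the estimate to work well when the frame is evenly distributed. One may thus hope to obtain good certificates by designing or training the weights suitably. Our goal is to find out how far this can go. We compare
\begin{align*}
a^\Delta(n,m)&=\sup\big\{\min\nolimits_i(\aS)_i:\ \Phi\subset\Sp\text{ omnidirectional},\ |I|=m\big\},\\
a^*(n,m)&=\sup\big\{a:\ \text{some }\Phi\subset\Sp\text{ with }|I|=m\text{ is }(a,\dots,a)\text{-rectifying on }\Sp\big\}.
\end{align*}
These are the best certified and the best true constant bias. The true one is positive already below redundancy three. Indeed, by Gale's lemma \cite[Section 3.5]{Mat}, every open half-space bounded by a hyperplane through the origin contains at least $n$ of the vectors $(-1)^k(1,k,\dots,k^{n-1})$, $1\le k\le 3n-1$. Any $n$ of them form a basis, so normalization and compactness give $a^*(n,3n-1)>0$. For the PBE, no constant redundancy is enough.

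\begin{maintheorem}
Let $n\ge2$.
\begin{enumerate}[(i)]
\item For all $q\ge2$ and $0<\varepsilon<1$ there is $n_0$ such that, for $n\ge n_0$ and every omnidirectional $\Phi\subset\Sp$ with $m\le qn$, more than $(1-\varepsilon)n$ entries of $\aS$ are non-positive. In particular,
\[
a^\Delta(n,m)=0\qquad\text{for }2n\le m\le qn
\]
(Thm.~\ref{thm:bounded}). For every $m\ge2n$ there are frames with at most $n$ non-positive entries (Ex.~\ref{ex:anti}).
\item For $m\ge n(n+3)/2$, the frames with $\aS>0$ form a non-empty open subset of $\Sp^m$ (Thm.~\ref{thm:quadratic}).
\item If $15\sqrt{n\ln n}\le\ln m\le n$, then, up to absolute constants,
\[
a^\Delta(n,m)\asymp\frac{\ln m}{n}\qquad\text{and}\qquad a^*(n,m)\asymp\sqrt{\frac{\ln m}{n}}
\]
(Thm.~\ref{thm:size}).
\end{enumerate}
\end{maintheorem}

Part $(i)$ remains true if the facets of $P_\Phi$ are replaced by any triangulation of the sphere with vertices in $\Phi$. Its proof combines a fixed point argument with a theorem on large independent sets that holds in every graph.

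\subsubsection*{Related work}
The PBE was introduced in \cite{HEB23} and extended to general bounded domains in \cite{HEB24}. The redundancy at which Gaussian layers become injective is studied in \cite{Mail,Xie}.

Positivity of $\aS$ means that any two vertices of a facet of $P_\Phi$ enclose an acute angle. Simple polytopes with the polar property, obtuse dihedral angles, occur in the work of Leung and Reiner \cite{LR} on signatures of toric varieties. The closest earlier results concern \emph{centrally symmetric} polytopes. Guyer, Steinerberger, and Yang \cite{GSY} observe that acute edges then produce a triangulation of real projective space, and they maximize the least inner product along an edge numerically in low dimensions. Adiprasito, Avvakumov, and Karasev \cite{AAK} triangulate projective space with $e^{O(\sqrt n\ln n)}$ vertices, and Frick et al.~\cite{FHM} prove a superpolynomial lower bound. Our construction for $(iii)$ uses the set system and the exchange argument of \cite{AAK}. Without symmetry, we know of no earlier superlinear lower bound and no earlier construction of polynomial size.

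\subsubsection*{Outline}
Section \ref{sec:basic} expresses the PBE through neighboring frame vectors. Sections \ref{sec:bounded}, \ref{sec:quadratic}, and \ref{sec:size} prove the three parts of the theorem. The appendix contains a standard estimate for $a^*$.

\section{Frames and Their Inscribing Polytopes}\label{sec:basic}
Throughout, $n\ge2$, and frames may contain repeated vectors. Let $\Phi\subset\Sp$ be omnidirectional.

\begin{definition}[Neighbors]
A vector $w\in\RR^n$ is supporting if $\max_k\ip{w}{\phi_k}=1$, and $\phi_i$ is tight for $w$ if $\ip{w}{\phi_i}=1$. Two frame vectors, or their indices, are neighbors if they are tight for a common supporting vector. We write
\[
\gamma_i=\min\{\ip{\phi_i}{\phi_j}: j\text{ is a neighbor of }i\}.
\]
\end{definition}
Equivalently, neighbors are vectors in a common facet. The next observation is contained in \cite[Section 3.2]{HEB24}.

\begin{lemma}\label{lem:gamma}
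We have $(\aB)_i\le(\aS)_i\le\gamma_i$. If $\gamma_i\ge0$, then $(\aS)_i=\gamma_i$.
\end{lemma}
\begin{proof}
The inequalities hold because $\Sp\subset\BB$ and every neighbor of $\phi_i$ is admissible in \eqref{eq:pbe}. An admissible $x\in\Sp$ is a combination $\sum_jc_j\phi_j$ of neighbors of $\phi_i$ with $c_j\ge0$, and $\sum_jc_j\ge\|x\|=1$. If $\gamma_i\ge0$, this gives $\ip{x}{\phi_i}\ge\gamma_i$.
\end{proof}

Small perturbations do not create new neighbors.

\begin{lemma}\label{lem:perturb}
Every $\Phi'\in\Sp^m$ sufficiently close to $\Phi$ is omnidirectional, and indices that are neighbors for $\Phi'$ are neighbors for $\Phi$. In particular, the omnidirectional frames with $\aS>0$ form an open set.
\end{lemma}
\begin{proof}
There is $r>0$ such that $\max_k\ip{x}{\phi'_k}\ge r$ for all $x\in\Sp$ and all $\Phi'$ near $\Phi$. These frames are omnidirectional, and their supporting vectors have norm at most $1/r$. Suppose that $i,j$ are neighbors along a sequence of frames tending to $\Phi$. A limit point of the corresponding supporting vectors is supporting for $\Phi$, with $\phi_i$ and $\phi_j$ tight. As there are finitely many pairs, the first claim follows. Lemma \ref{lem:gamma} gives the second.
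\end{proof}

\begin{ex}\label{ex:cross}
The frame $(\pm e_1,\dots,\pm e_n)$ has $\aS=0$. Repeating vectors shows that $a^\Delta(n,m)\ge0$ for $m\ge2n$.
\end{ex}

\begin{ex}\label{ex:anti}
Let $\omega_1,\dots,\omega_n\in\RR^{n-1}$ be unit vectors forming a regular simplex, so that $\ip{\omega_i}{\omega_j}=-1/(n-1)$ for $i\ne j$. With $t=1/(2n)$ put
\[
\phi_i^+=\tfrac12\big(\omega_i,\sqrt3\big),\qquad \phi_i^-=\big(-\sqrt{1-t^2}\,\omega_i,\,-t\big).
\]
The open segment between the centroids of these two simplices lies in the interior of the convex hull. It contains the origin and meets each segment $[\phi_i^+,\phi_i^-]$. Hence the frame is omnidirectional, and $\phi_i^+,\phi_i^-$ are not neighbors. All other inner products with $\phi_i^+$ are positive. Thus at most $n$ entries of $\aS$ are non-positive. Repeating $\phi_1^+$ extends this to every $m\ge2n$.
\end{ex}

\section{Bounded Redundancy}\label{sec:bounded}
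A layer whose width is proportional to its input dimension can be injective with a positive bias. This suggests the first question.
\begin{center}
\textit{\textbf{Q1:} Is there a fixed redundancy at which the PBE can certify a positive bias?}
\end{center}

\begin{theorem}[Bounded redundancy I]\label{thm:bounded}
For $q\ge2$ and $0<\varepsilon<1$ there is $n_0=n_0(q,\varepsilon)$ with the following property. If $n\ge n_0$ and $\Phi\subset\Sp$ is omnidirectional with $m\le qn$, then more than $(1-\varepsilon)n$ entries of $\aS$ are non-positive. In particular, $a^\Delta(n,m)=0$ for $n\ge n_0$ and $2n\le m\le qn$.
\end{theorem}

Convexity of $P_\Phi$ plays no role in the proof. A \emph{complete simplicial fan} is a finite family of cones, each spanned by linearly independent vectors, that is closed under taking faces, covers $\RR^n$, and in which any two cones meet in a common face. We identify its rays with unit vectors. A ray is \emph{acute} if it has positive inner product with every ray with which it shares a cone.

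\begin{theorem}[Bounded redundancy II]\label{thm:fan}
For $q\ge2$ and $0<\varepsilon<1$ there is $n_0$ such that every complete simplicial fan in $\RR^n$, $n\ge n_0$, with at most $qn$ rays has more than $(1-\varepsilon)n$ rays that are not acute.
\end{theorem}

We first derive a combinatorial property of the acute rays, and then show that no graph of linear size has it.

\subsection{A topological constraint}
Fix a complete simplicial fan in $\RR^n$. Let $W$ be its set of acute rays, and let $b$ be the number of other rays. Define a graph $H$ on $W$ by joining $u$ and $v$ if $\ip uv\le0$. Write $N(u)$ for the set of vertices adjacent to $u$ in $H$. A set of vertices is \emph{independent} if it contains no edge.

We use the Knaster--Kuratowski--Mazurkiewicz lemma \cite{KKM}. Let $\Sigma$ be the simplex of probability vectors in $\RR^s$. If $O_1,\dots,O_s\subseteq\Sigma$ are closed, and every $c\in\Sigma$ lies in some $O_k$ with $c_k>0$, then $\bigcap_kO_k\ne\emptyset$. The same holds for relatively open sets: by compactness of the faces of $\Sigma$, the closed subsets $\{c:\operatorname{dist}(c,\Sigma\setminus O_k)\ge r\}$ still satisfy the hypothesis for small $r>0$.

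\begin{proposition}\label{prop:kkm}
Let $1\le s\le n-b$ and $t=n-b-s+1$. For all $u_1,\dots,u_s\in W$, not necessarily distinct, there is an independent set $\sigma$ of $H$ with
\[
|\sigma|\ge t\qquad\text{and}\qquad|\sigma\cap N(u_k)|\ge t/s\quad\text{for every }k.
\]
\end{proposition}
\begin{proof}
For $y\ne0$ let $\tau(y)$ be the set of rays of the smallest cone containing $y$. Then $y$ is a positive combination of $\tau(y)$. By the definition of $W$, the set $\tau(y)\cap W$ is independent, and
\begin{equation}\label{eq:positive}
\ip yv>0\qquad\text{for }v\in\tau(y)\cap W.
\end{equation}
Moreover, $\tau(y')\supseteq\tau(y)$ for $y'$ near $y$, since the finitely many cones not containing $y$ are closed.

Let $\kappa$ be the least positive inner product of two (possibly equal) rays. For each set $J$ of at most $n-s$ rays, the set $\operatorname{conv}(u_1,\dots,u_s)+\operatorname{span}(J)$ has dimension at most $n-1$. Choose $z$ outside all these sets with $\|z\|<\kappa$. For $c\in\Sigma$ put
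\[
y(c)=z-\sum_{k=1}^sc_ku_k,\qquad\sigma(c)=\tau(y(c))\cap W.
\]
By the choice of $z$, we have $y(c)\ne0$ and $|\tau(y(c))|\ge n-s+1$. Thus $|\sigma(c)|\ge t$.

If $v\in\sigma(c)$, then \eqref{eq:positive} gives $\sum_kc_k\ip{u_k}{v}<\ip zv<\kappa$. Hence some $k$ with $c_k>0$ satisfies $\ip{u_k}v<\kappa$, which forces $\ip{u_k}v\le0$. We have shown that
\[
\sigma(c)\subseteq\bigcup_{k:\,c_k>0}N(u_k).
\]
Therefore every $c$ lies in one of the sets $O_k=\{c':|\sigma(c')\cap N(u_k)|\ge t/s\}$ with $c_k>0$. These sets are relatively open, because $\sigma(c')\supseteq\sigma(c)$ for $c'$ near $c$. At a common point $c$ of all $O_k$, take $\sigma=\sigma(c)$.
\end{proof}

\subsection{Large independent sets}
The next theorem is about arbitrary graphs. Its point is that the number of chosen vertices and the accuracy are governed by the same $s$.

\begin{theorem}\label{thm:graph}
For every $0<\rho\le1$ there is $s_0$ such that every graph on a finite set $W\ne\emptyset$ has vertices $u_1,\dots,u_s$, not necessarily distinct, with $1\le s\le s_0$ and the following property. Every independent set $\sigma$ with $|\sigma|\ge\rho|W|$ satisfies
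\[
|\sigma\cap N(u_k)|<\rho|W|/s\qquad\text{for some }k.
\]
\end{theorem}

Let $\lambda$ be Lebesgue measure on $[0,1]$. A \emph{labeling} of a graph is a measurable map $[0,1]\to W$ whose fibers all have measure $1/|W|$. Given a labeling, we identify vertex sets with their preimages and write $N(x)\subseteq[0,1]$ for the neighborhood of the vertex represented by $x$. The \emph{kernel} of the graph is the indicator function of $\{(x,y):y\in N(x)\}$.

We need the compactness theorem of Lov\'asz and Szegedy \cite{LS}, see also \cite[Theorem 9.23]{Lov}. Every sequence of finite graphs has a subsequence that can be labeled so that the kernels $h_\ell$ satisfy
\begin{equation}\label{eq:cut}
\|h_\ell-h\|_\square:=\sup_{A,B\subseteq[0,1]}\Big|\int_{A\times B}(h_\ell-h)\Big|\longrightarrow0
\end{equation}
for a symmetric measurable $h:[0,1]^2\to[0,1]$. The supremum is over measurable sets.

The following lemma places all independent sets, up to a small error, in finitely many almost edgeless sets. It is in the spirit of the container method \cite{KW}. Weak limits of independent sets were used before in \cite{HHP}.

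\begin{lemma}\label{lem:cont}
Let labeled graphs $H_\ell$ satisfy \eqref{eq:cut}, and let $\delta>0$. There are measurable sets $A_1,\dots,A_M\subseteq[0,1]$ such that
\begin{enumerate}[(i)]
\item $\int_{A_j\times A_j}h_\ell\to0$ for each $j$, and
\item for all large $\ell$, every independent set $\sigma$ of $H_\ell$ has $\lambda(\sigma\setminus A_j)<\delta$ for some $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
The set $\mathcal G=\{g\in L^2[0,1]:0\le g\le1\}$ is weakly compact. The integral operator with kernel $h$ is compact, so
\[
Q(g)=\iint h(x,y)g(x)g(y)\,dx\,dy
\]
is weakly continuous on $\mathcal G$. Hence $\mathcal G_0=\{g\in\mathcal G:Q(g)=0\}$ is weakly compact.

For $g\in\mathcal G_0$ let $A_g=\{g>0\}$. Then $h=0$ almost everywhere on $A_g\times A_g$. The set $U_g=\{f\in\mathcal G:\int_{[0,1]\setminus A_g}f<\delta\}$ is a weakly open neighborhood of $g$ in $\mathcal G$. Choose $g_1,\dots,g_M$ such that the $U_{g_j}$ cover $\mathcal G_0$, and put $A_j=A_{g_j}$. Now $(i)$ follows from \eqref{eq:cut}.

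On the compact set $\mathcal G\setminus\bigcup_jU_{g_j}$, the function $Q$ is bounded below by a positive constant. If $\sigma$ is independent in $H_\ell$, then $Q(\mathbf 1_\sigma)\le\|h_\ell-h\|_\square$. For large $\ell$ this forces $\mathbf 1_\sigma\in U_{g_j}$ for some $j$, which is $(ii)$.
\end{proof}

The error $\delta$ is far larger than the accuracy $\rho/s$ that we need. We handle it by double sampling, as in the proof of the $\varepsilon$-net theorem \cite{HW} and in property testing \cite{GGR}.

\begin{proof}[Proof of Theorem \ref{thm:graph}]
Suppose the statement fails for some $\rho$. Then for each $\ell$ there is a graph $H_\ell$ such that, for all $s\le\ell$ and all vertices $u_1,\dots,u_s$, some independent set $\sigma$ satisfies
\begin{equation}\label{eq:bad}
\lambda(\sigma)\ge\rho,\qquad\lambda(\sigma\cap N(u_k))\ge\rho/s\quad\text{for every }k.
\end{equation}
Pass to a labeled subsequence satisfying \eqref{eq:cut}. Choose an integer $L$, and then $0<\delta\le\rho/8$, such that
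\[
e^{-L\rho/2}\le\frac{\rho}{16},\qquad 4\delta L\ln\frac{e}{4\delta}\le\frac{\rho}{32}.
\]
Take $A_1,\dots,A_M$ from Lemma \ref{lem:cont}. Next choose $s$ with $Me^{-\rho s/32}<1/4$, and put $r=Ls$. Finally, fix $\ell\ge s$ so large that Lemma \ref{lem:cont}$(ii)$ holds and
\begin{equation}\label{eq:sparse}
\int_{A_j\times A_j}h_\ell\le\frac{\rho}{4Ms^2}\qquad\text{for all }j.
\end{equation}
All neighborhoods below are taken in $H_\ell$.

Let $u_1,\dots,u_s,v_1,\dots,v_r$ be independent uniform points of $[0,1]$. For $j\le M$ and $J\subseteq\{1,\dots,r\}$ put
\[
Z(j,J)=A_j\setminus\bigcup_{i\in J}N(v_i).
\]
Let $\mathcal E$ be the event that some pair $(j,J)$ satisfies
\begin{equation}\label{eq:event}
|J|\le4\delta r,\qquad\lambda(Z(j,J))\ge\frac\rho2,\qquad|\{k:u_k\in Z(j,J)\}|\le\frac{\rho s}{4}.
\end{equation}

\emph{Upper bound for $\mathbb P(\mathcal E)$.} Condition on $v_1,\dots,v_r$, which fixes all sets $Z(j,J)$. The number of $J$ with $|J|\le4\delta r$ is at most $(e/(4\delta))^{4\delta r}\le e^{\rho s/32}$. If $\lambda(Z(j,J))\ge\rho/2$, the count in \eqref{eq:event} is binomial with mean at least $\rho s/2$. By Chernoff's inequality it is at most $\rho s/4$ with probability at most $e^{-\rho s/16}$. Therefore
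\[
\mathbb P(\mathcal E)\le Me^{-\rho s/32}<1/4.
\]

\emph{Lower bound for $\mathbb P(\mathcal E)$.} By \eqref{eq:sparse} and Markov's inequality, for fixed $j,k$ the implication
\begin{equation}\label{eq:lowdeg}
u_k\in A_j\quad\Longrightarrow\quad\lambda(N(u_k)\cap A_j)\le\frac{\rho}{2s}
\end{equation}
fails with probability at most $1/(2Ms)$. So it holds for all $j,k$ with probability at least $1/2$. Condition on such $u_1,\dots,u_s$. Choose $\sigma$ as in \eqref{eq:bad} and $j$ with $\lambda(\sigma\setminus A_j)<\delta$. These choices do not involve the $v_i$. Put
\[
J=\{i:v_i\in\sigma\setminus A_j\}.
\]
We check the three conditions in \eqref{eq:event}. Since $\mathbb E|J|\le\delta r$, the first fails with probability at most $1/4$. The second always holds, because $\sigma$ is independent and hence $Z(j,J)\supseteq\sigma\cap A_j$.

For the third, only $u_k\in A_j$ matter. For such $k$, \eqref{eq:bad} and \eqref{eq:lowdeg} show that $N(u_k)\cap(\sigma\setminus A_j)$ has measure at least $\rho/(2s)$. If some $v_i$ falls into this set, then $u_k\notin Z(j,J)$. Thus $u_k\in Z(j,J)$ with probability at most
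\[
\Big(1-\frac{\rho}{2s}\Big)^{Ls}\le e^{-L\rho/2}\le\frac{\rho}{16}.
\]
By Markov's inequality, the third condition fails with probability at most $1/4$.

The conditional probability of $\mathcal E$ is therefore at least $1/2$. This gives $\mathbb P(\mathcal E)\ge1/4$, a contradiction.
\end{proof}

\subsection{Consequences for the bias estimation}

\begin{proof}[Proof of Theorem \ref{thm:fan}]
Take $s_0$ from Theorem \ref{thm:graph} for $\rho=\varepsilon/(2q)$, and let $n\ge2s_0/\varepsilon$. Suppose that $b\le(1-\varepsilon)n$. A complete fan has more than $n$ rays, so $W\ne\emptyset$. Let $u_1,\dots,u_s$ be the vertices that Theorem \ref{thm:graph} provides for $H$. Then $s\le\varepsilon n/2\le n-b$ and
\[
n-b-s+1\ge\varepsilon n/2=\rho qn\ge\rho|W|.
\]
The independent set from Proposition \ref{prop:kkm} contradicts the choice of $u_1,\dots,u_s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bounded}]
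Triangulate the boundary of $P_\Phi$ without adding vertices. The cones over the simplices form a complete simplicial fan with at most $m$ rays. If the ray $\phi_i$ is not acute, then $(\aS)_i\le\gamma_i\le0$ by Lemma \ref{lem:gamma}. Theorem \ref{thm:fan} gives the first claim, and Example \ref{ex:cross} then gives the second.
\end{proof}

\begin{corollary}[Bias-free layers]\label{cor:free}
In Theorem \ref{thm:bounded}, assume also that no two frame vectors are orthogonal. Then more than $(1-\varepsilon)n$ entries of both $\aS$ and $\aB$ are strictly negative. In particular, the PBE certifies the zero bias neither on $\Sp$ nor on $\BB$.
\end{corollary}
\begin{proof}
By Lemma \ref{lem:gamma}, $(\aS)_i\le0$ implies $\gamma_i\le0$. Since $\gamma_i\ne0$, we get $(\aB)_i\le(\aS)_i\le\gamma_i<0$.
\end{proof}

Thus, at bounded redundancy and in high dimensions, the certified bias-free layers form a nowhere dense null set. In contrast, Gaussian bias-free layers of sufficiently large constant redundancy are injective with probability tending to one \cite{Mail}.

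\section{A Frame of Quadratic Size}\label{sec:quadratic}
Since linear width does not suffice, we turn to the next question.
\begin{center}
\textit{\textbf{Q2:} Can the PBE certify a positive bias at polynomial width?}
\end{center}

\begin{theorem}[Quadratic width]\label{thm:quadratic}
For $n\ge2$ and $m\ge n(n+3)/2$, the omnidirectional frames with $\aS>0$ form a non-empty open subset of $\Sp^m$.
\end{theorem}

We start from a frame whose neighbors are acute or orthogonal, and then perturb all right angles at once. Let $\Phi_0$ consist of $\pm e_1,\dots,\pm e_n$ and
\[
\psi_{ab}=\cos\theta_{ab}\,e_a-\sin\theta_{ab}\,e_b,\qquad\theta_{ab}=\frac{\pi}{a+b},\qquad1\le a<b\le n.
\]
This frame is omnidirectional and has $2n+\binom n2=n(n+3)/2$ elements. It is modeled on the vectors $\pm e_j$ and $e_a-e_b$, $a<b$, which are the facet normals of Loday's associahedron \cite{Lod} in suitable coordinates. The varying angles serve to obtain part $(iii)$ of the next lemma.

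\begin{lemma}\label{lem:base}
The following holds for $\Phi_0$.
\begin{enumerate}[(i)]
\item Neighbors whose supports intersect have positive inner product.
\item If $a<b$, then $e_a$ and $-e_b$ are not neighbors.
\item If $a<j<b$, then neither $e_j$ nor $-e_j$ is a neighbor of $\psi_{ab}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $w$ be supporting. Then $|w_j|\le1$ for all $j$. On $(0,\pi/2)$ consider the positive functions
\[
f(\theta)=\frac{1-\sin\theta}{\cos\theta}=\tan\Big(\frac\pi4-\frac\theta2\Big),\qquad g(\theta)=\frac{1-\cos\theta}{\sin\theta}=\tan\frac\theta2.
\]
The first is strictly decreasing and the second strictly increasing. If $\psi_{ab}$ is tight, the bounds $w_b\ge-1$ and $w_a\le1$ give
\begin{equation}\label{eq:tight}
w_a\ge f(\theta_{ab})>0,\qquad-w_b\ge g(\theta_{ab})>0.
\end{equation}
Hence every tight vector has the signs of $w$ on its support. This proves $(i)$.

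If $w_a=1$ and $w_b=-1$, then $\ip w{\psi_{ab}}=\cos\theta_{ab}+\sin\theta_{ab}>1$. This proves $(ii)$.

For $(iii)$, note that $\theta_{jb}<\theta_{ab}<\theta_{aj}$. If $w_j=1$, then $\ip w{\psi_{jb}}\le1$ yields $-w_b\le g(\theta_{jb})<g(\theta_{ab})$. If $w_j=-1$, then $\ip w{\psi_{aj}}\le1$ yields $w_a\le f(\theta_{aj})<f(\theta_{ab})$. In both cases \eqref{eq:tight} fails, so $\psi_{ab}$ is not tight.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:quadratic}]
Openness is Lemma \ref{lem:perturb}. Since vectors may be repeated, it suffices to treat $m=n(n+3)/2$. Put
\[
v^+=(n^{-k})_{k=1}^n,\qquad v^-=(-n^k)_{k=1}^n.
\]
We have $\tan\theta_{ab}\le\sqrt3<n$ and $\cot\theta_{ab}\le1/\theta_{ab}<n$. Consequently
\begin{equation}\label{eq:v}
\begin{split}
\ip{v^+}{\psi_{ab}}&\ge n^{-b}(n\cos\theta_{ab}-\sin\theta_{ab})>0,\\
\ip{v^-}{\psi_{ab}}&\ge n^{a}(n\sin\theta_{ab}-\cos\theta_{ab})>0.
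\end{split}
\end{equation}
For a parameter $\eta>0$, assign to the frame vectors the directions
\begin{align*}
d(e_j)&=-\sum_{k<j}n^ke_k+n^{2n}\sum_{k>j}n^{-k}e_k,\\
d(-e_j)&=-\sum_{k<j}n^ke_k+\sum_{k>j}n^{-k}e_k,\\
d(\psi_{ab})&=\eta\,v^+.
\end{align*}
We claim that, for small $\eta$, all neighbors $\phi,\phi'$ with disjoint supports satisfy
\[
D(\phi,\phi'):=\ip{d(\phi)}{\phi'}+\ip{\phi}{d(\phi')}>0.
\]

By Lemma \ref{lem:base}$(ii)$, there are three cases for two signed coordinate vectors with indices $i<j$:
\[
D(e_i,e_j)=n^{2n-j}-n^i,\qquad D(-e_i,-e_j)=n^i-n^{-j},\qquad D(-e_i,e_j)=n^i+n^{-j}.
\]
All three values are positive.

Next consider $\pm e_j$ and $\psi_{ab}$. By Lemma \ref{lem:base}$(iii)$, either $j<a$ or $j>b$. On the coordinates $a$ and $b$, the vector $d(\pm e_j)$ is then a positive multiple of $v^+$ or of $v^-$, respectively. So $\ip{d(\pm e_j)}{\psi_{ab}}>0$ by \eqref{eq:v}. The other term of $D$ is $\pm\eta n^{-j}$. Fix $\eta$ so small that all these sums are positive.

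Finally, $D(\psi_{ab},\psi_{a'b'})=\eta\ip{v^+}{\psi_{ab}+\psi_{a'b'}}>0$ by \eqref{eq:v}. This proves the claim.

Let $\Phi_t$ consist of the normalizations of $\phi+t\,d(\phi)$, $\phi\in\Phi_0$. For neighbors $\phi,\phi'$ in $\Phi_0$,
\[
\ip{\phi+t\,d(\phi)}{\phi'+t\,d(\phi')}=\ip\phi{\phi'}+tD(\phi,\phi')+O(t^2).
\]
For small $t>0$ this is positive, by Lemma \ref{lem:base}$(i)$ if the supports intersect and by the claim otherwise. By Lemma \ref{lem:perturb}, $\Phi_t$ is omnidirectional and has no further pairs of neighbors when $t$ is small. Lemma \ref{lem:gamma} now gives $\aS>0$.
\end{proof}

\begin{corollary}[Obtuse polytopes]\label{cor:obtuse}
Let $\mu(n)$ be the least number of facets of a simple $n$-polytope whose dihedral angles all exceed $\pi/2$. Then $\mu(n)/n\to\infty$ and $\mu(n)\le n(n+3)/2$.
\end{corollary}
\begin{proof}
In a simple polytope, two facets with a common vertex meet in a face of codimension two. Their dihedral angle is $\pi$ minus the angle between their outer normals. So the condition says that all rays of the normal fan are acute, and Theorem \ref{thm:fan} gives the first claim. For the second, take a frame in general position from the open set of Theorem \ref{thm:quadratic} and pass to the polar of $P_\Phi$.
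\end{proof}

\begin{remark}
The asymmetry of the construction is essential. Suppose that $\Phi=-\Phi$ as a set and $\aS>0$. Delete repetitions. By Lemma \ref{lem:perturb}, a small generic symmetric perturbation makes $P_\Phi$ simplicial and keeps its edges acute. The antipodal quotient of its boundary then triangulates $\RR P^{n-1}$ with at most $m/2$ vertices \cite[Sections 2.1 and 3.1]{GSY}. By \cite{FHM}, $m$ grows faster than every polynomial in $n$.
\end{remark}

The value $n(n+3)/2$ is not the exact minimum in every dimension.

\begin{ex}
For $\theta=2\pi/13$ consider the harmonic frame
\[
\phi_k=2^{-1/2}(\cos k\theta,\sin k\theta,\cos5k\theta,\sin5k\theta),\qquad k\in\mathbb Z_{13}.
\]
It spans $\RR^4$ and sums to zero, so it is omnidirectional. The inner product $\ip{\phi_j}{\phi_k}$ is positive unless $j-k\in\{\pm4,\pm6\}$. The maps $k\mapsto k+1$ and $k\mapsto5k$ are induced by isometries, so every exceptional pair is equivalent to $\{\phi_2,\phi_{-2}\}$. These two are not neighbors, since their midpoint equals $c_0\phi_0+c_1(\phi_1+\phi_{-1})/2$ with $0.32<c_0<0.33$ and $0.27<c_1<0.28$, and is thus an interior point. Hence $\aS>0$ with $13$ vectors instead of $14$.
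\end{ex}

\section{Size of the Certified Bias}\label{sec:size}
Once a positive bias can be certified, it remains to compare it with the true optimum.
\begin{center}
\textit{\textbf{Q3:} How large can the certified bias be for a given width?}
\end{center}

\begin{theorem}[Certified and true bias]\label{thm:size}
There are absolute constants $c,C>0$ such that the following holds for $m>n\ge2$.
\begin{enumerate}[(i)]
\item $a^\Delta(n,m)\le\dfrac{2\ln m}{n-1}$ and $a^*(n,m)\le\sqrt{\dfrac{2\ln m}{n-1}}$.
\item If $15\sqrt{n\ln n}\le\ln m\le n$, then $a^\Delta(n,m)\ge\dfrac{\ln m}{60n}$.
\item If $Cn\le m\le e^n$, then $a^*(n,m)\ge c\sqrt{\dfrac{\ln(m/n)}{n}}$.
\end{enumerate}
\end{theorem}

For $(ii)$, let $\mathcal A$ be the family of non-empty subsets of the grid $\{1,\dots,L\}^2$ in which at most one row contains more than one element. Then
\[
|\mathcal A|\le L\,2^L(L+1)^{L-1}\le(2L+2)^L,\qquad|A|\le2L\quad\text{for }A\in\mathcal A.
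\]
This family and the following argument are due to Adiprasito, Avvakumov, and Karasev \cite{AAK}. We will apply them to blocks of coordinates, which avoids the loss of a logarithmic factor.

\begin{lemma}\label{lem:aak}
Assign a real number $r_p$ to each grid point $p$, and write $r(A)=\sum_{p\in A}r_p$. Suppose that $r(A)\le\sqrt{|A|}$ for all $A\in\mathcal A$. If equality holds for $A,B\in\mathcal A$, then $r_p>0$ on $A\cup B$, and $A\cap B\ne\emptyset$.
\end{lemma}
\begin{proof}
Deleting $j$ from $B$ shows that $r_j\ge\sqrt{|B|}-\sqrt{|B|-1}>0$ for $j\in B$, and similarly for $A$. Suppose that $A\cap B=\emptyset$. Let $R_A$ and $R_B$ be rows containing the most elements of $A$ and of $B$, respectively.

After possibly exchanging $A$ and $B$, there are $i\in A$ and $j\in B$ such that $B\cup\{i\}$ and $A'=(A\setminus\{i\})\cup\{j\}$ belong to $\mathcal A$. Indeed, if $A$ meets $R_B$, take both $i$ and $j$ in $R_B$. The case where $B$ meets $R_A$ is symmetric. Otherwise take $i\in A\cap R_A$ and $j\in B\cap R_B$. Now
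\[
r_i\le\sqrt{|B|+1}-\sqrt{|B|}<\sqrt{|B|}-\sqrt{|B|-1}\le r_j.
\]
Hence $r(A')>\sqrt{|A'|}$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:size}]
$(i)$ Suppose that $\max_i\ip x{\phi_i}\ge r\|x\|$ for all $x$, where $r>0$. For a standard Gaussian vector $g$,
\[
r\sqrt{n-1}\le r\,\mathbb E\|g\|\le\mathbb E\max_i\ip g{\phi_i}\le\sqrt{2\ln m}.
\]
If $\Phi$ is $(a,\dots,a)$-rectifying on $\Sp$ with $a>0$, we may take $r=a$. If all entries of $\aS$ are at least $a>0$, then all neighbors have inner product at least $a$. Every point of a facet then has squared norm at least $a$. So $P_\Phi\supseteq\sqrt a\,\BB$, and we may take $r=\sqrt a$.

$(ii)$ The hypothesis forces $n>100$. Put $L=\lceil14n/\ln m\rceil$, so that
\[
L\le15n/\ln m\le\sqrt{n/\ln n}.
\]
Split $\RR^n$ into $L^2$ non-zero orthogonal subspaces $E_p$, indexed by the grid, each of dimension at most $2n/L^2$. In the unit sphere of $E_p$ choose a $\frac12$-net $Z_p$ with $|Z_p|\le5^{\dim E_p}$. Let $\Phi$ consist of all vectors
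\[
\frac1{\sqrt{|A|}}\sum_{p\in A}z_p,\qquad A\in\mathcal A,\quad z_p\in Z_p.
\]
It contains every $Z_p$, so it is omnidirectional. Its size is at most
\[
(2L+2)^L\,5^{4n/L}\le e^{L\ln n}\,e^{7n/L}\le\sqrt m\cdot\sqrt m,
\]
and we repeat vectors to reach size $m$.

Let $w$ be supporting, and put $r_p=\max_{z\in Z_p}\ip wz$. Then $r(A)\le\sqrt{|A|}$ for all $A\in\mathcal A$. Consider tight vectors $\phi$ and $\phi'$, given by $(z_p)_{p\in A}$ and $(z_p')_{p\in B}$. Equality holds for $A$ and $B$, and each $z_p$ and $z_p'$ attains the maximum $r_p$. By Lemma \ref{lem:aak}, the set $A\cap B$ is non-empty, and $r_p>0$ on it.

For $p\in A\cap B$, both $z_p$ and $z'_p$ are therefore net points nearest to the normalized projection of $w$ onto $E_p$. Thus $\|z_p-z_p'\|\le1$, that is, $\ip{z_p}{z_p'}\ge1/2$. It follows that
\[
\ip\phi{\phi'}\ge\frac{|A\cap B|}{2\sqrt{|A||B|}}\ge\frac1{4L}\ge\frac{\ln m}{60n}.
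\]
Lemma \ref{lem:gamma} completes the proof of $(ii)$. Part $(iii)$ is proved in Appendix A.
\end{proof}

\subsubsection*{Remarks on the limitations}
We have not determined the least width at which $a^\Delta$ becomes positive. It is superlinear and at most $n(n+3)/2$. The proof of the lower bound uses compactness and provides no explicit $n_0$, so it gives no numerical threshold in a fixed dimension. The positive bias in Theorem \ref{thm:quadratic} comes from a small perturbation and has not been optimized. The order of $a^\Delta(n,m)$ between quadratic width and the range of Theorem \ref{thm:size}$(ii)$ remains open.

\section{Conclusion}
At every fixed redundancy of at least two, the best constant bias that the PBE can certify on a high-dimensional sphere is exactly zero, and it is attained only by frames with exact orthogonality relations. Neither better weights nor a different triangulation removes this obstruction. Quadratic width does remove it, while centrally symmetric weights require superpolynomial width. Even for very wide layers, the best certified bias is only of the order of the square of the best true bias. A method that is to certify generic bias-free layers of bounded redundancy in all dimensions must therefore use more than the bases given by one triangulation.

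\begin{thebibliography}{99}
\bibitem{AAK} K.~Adiprasito, S.~Avvakumov, and R.~Karasev, \emph{A subexponential size triangulation of $\RR P^n$}, Combinatorica 42 (2022), 1--8.
\bibitem{AST} M.~Anthony and J.~Shawe-Taylor, \emph{A result of Vapnik with applications}, Discrete Appl. Math. 47 (1993), 207--217.
\bibitem{FHM} F.~Frick, K.~Hosseini, E.~Myzelev, A.~Narnapatti, and A.~Vasileuski, \emph{Superpolynomial lower bounds for vertex numbers of real projective space triangulations via a topological Figiel--Lindenstrauss--Milman theorem}, arXiv:2609.10402.
\bibitem{GGR} O.~Goldreich, S.~Goldwasser, and D.~Ron, \emph{Property testing and its connection to learning and approximation}, J. ACM 45 (1998), 653--750.
\bibitem{GSY} D.~Guyer, S.~Steinerberger, and Y.~Yang, \emph{An efficient triangulation of $\RR P^5$}, arXiv:2603.07808.
\bibitem{HEB23} D.~Haider, M.~Ehler, and P.~Balazs, \emph{Convex geometry of ReLU-layers, injectivity on the ball and local reconstruction}, ICML 2023, arXiv:2307.09672.
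\bibitem{HEB24} D.~Haider, M.~Ehler, and P.~Balazs, \emph{Injectivity of ReLU layers: Tools from frame theory}, arXiv:2406.15856.
\bibitem{HW} D.~Haussler and E.~Welzl, \emph{$\varepsilon$-nets and simplex range queries}, Discrete Comput. Geom. 2 (1987), 127--151.
\bibitem{HHP} J.~Hladk\'y, P.~Hu, and D.~Piguet, \emph{Koml\'os's tiling theorem via graphon covers}, arXiv:1607.08415.
\bibitem{KW} D.~Kleitman and K.~Winston, \emph{On the number of graphs without 4-cycles}, Discrete Math. 41 (1982), 167--172.
\bibitem{KKM} B.~Knaster, C.~Kuratowski, and S.~Mazurkiewicz, \emph{Ein Beweis des Fixpunktsatzes f\"ur $n$-dimensionale Simplexe}, Fund. Math. 14 (1929), 132--137.
\bibitem{LR} N.~C.~Leung and V.~Reiner, \emph{The signature of a toric variety}, Duke Math. J. 111 (2002), 253--286.
\bibitem{Lod} J.-L.~Loday, \emph{Realization of the Stasheff polytope}, Arch. Math. 83 (2004), 267--278.
\bibitem{Lov} L.~Lov\'asz, \emph{Large Networks and Graph Limits}, American Mathematical Society, 2012.
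\bibitem{LS} L.~Lov\'asz and B.~Szegedy, \emph{Szemer\'edi's lemma for the analyst}, Geom. Funct. Anal. 17 (2007), 252--270.
\bibitem{Mail} A.~Maillard, A.~S.~Bandeira, D.~Belius, I.~Dokmani\'c, and S.~Nakajima, \emph{Injectivity of ReLU networks: perspectives from statistical physics}, arXiv:2302.14112.
\bibitem{Mat} J.~Matou\v sek, \emph{Using the Borsuk--Ulam Theorem}, Springer, 2003.
\bibitem{Xie} X.~Xie, \emph{The injectivity threshold of a Gaussian ReLU layer}, arXiv:2610.07492.
\end{thebibliography}

\section*{Appendix}
\subsection*{A - The true bias of a random frame}
We prove Theorem \ref{thm:size}$(iii)$ with the relative Vapnik--Chervonenkis inequality \cite{AST}. Let $\nu_m$ be the empirical measure of $m$ independent samples from a probability measure $\nu$. For a class of sets of VC dimension at most $d$, where $1\le d\le m$, it gives, together with Sauer's lemma,
\[
\mathbb P\Big(\sup_A\frac{\nu(A)-\nu_m(A)}{\sqrt{\nu(A)}}>\eta\Big)\le4\Big(\frac{2em}{d}\Big)^de^{-\eta^2m/4}.
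\]

\begin{proof}[Proof of Theorem \ref{thm:size}$(iii)$]
Put $q=m/n$ and $a=\frac14\sqrt{(\ln q)/n}\le\frac14$. Let $\nu$ be uniform on $\Sp$, and let $p$ be the common measure of the caps $\{\phi\in\Sp:\ip x\phi\ge a\}$, $x\in\Sp$.

Let $g$ be a standard Gaussian vector. The independent events $g_1\ge2a\sqrt n$ and $\sum_{k\ge2}g_k^2\le2n$ together imply $g_1/\|g\|\ge a$. The second has probability at least $1/2$. Also, for $t\ge0$,
\[
\mathbb P(g_1\ge t)\ge(2\pi)^{-1/2}e^{-(t+1)^2/2}\ge e^{-t^2}/7.
\]
Hence $p\ge q^{-1/4}/14\ge q^{-1/2}$ once $q\ge14^4$.

Draw $\phi_1,\dots,\phi_m$ independently from $\nu$. Caps have VC dimension at most $n+1$. Taking $\eta=\sqrt p/2$, we find that some cap contains fewer than $pm/2$ of the vectors with probability at most
\[
4(2eq)^{2n}e^{-n\sqrt q/16}.
\]
This is less than one if $q$ exceeds a suitable absolute constant $C$. Moreover, $pm/2\ge n$, and almost surely any $n$ of the vectors form a basis. So some realization is $(a,\dots,a)$-rectifying on $\Sp$.
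\end{proof}

\end{document}
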